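\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Non-uniqueness in Cournot mean field games with nonlinear demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the finite-horizon Cournot mean field game of exhaustible resources with Brownian noise, absorption at zero reserves, and price $P(q+\eps Q)$. Its equilibrium is known to be unique when $P$ is linear, or when $\eps$ is small in terms of the data. We show that the smallness condition cannot be dropped. Fix any $\eps>0$. In the usual class of demands with bounded relative prudence, uniqueness holds for all data if and only if $P$ is affine on the range of quantities that can occur. Every other demand in the class has arbitrarily many equilibria for suitable data with a non-concave terminal payoff. Concavity does not restore uniqueness: we construct a game with a smooth, strictly concave demand and a concave terminal payoff that has at least two equilibria, although without noise and discounting it has at most one.
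\end{abstract}

\keywords{mean field games of controls, Cournot competition, exhaustible resources, non-uniqueness}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games \cite{LL07} model Nash equilibria among a continuum of small players. One of their earliest economic applications is the production of an exhaustible resource \cite{GLL11}. In the Cournot model of Chan and Sircar \cite{CS15,CS17}, a firm producing at rate $q$ receives the price $P(q+\eps Q)$. Here $P$ is the inverse demand function, $Q$ is the aggregate production, and $\eps>0$ measures how far the goods are substitutes. Since the firms interact through $Q$, this is a mean field game of controls.

The model predicts a production path only if its equilibrium is unique. For linear demand, Graber and Bensoussan \cite{GB18} proved uniqueness for small $\eps$. Graber and Mouzouni then removed the restriction on $\eps$, for every nondecreasing terminal payoff; see \cite{GMo18} and \cite[Theorem 1.5]{GMo20}, and \cite{GHS22} for the deterministic game. For nonlinear demand, Graber, Ignazio and Neufeld \cite[Theorem 2.15]{GIN21} need $\eps$ to lie below a threshold that depends on the data. Graber and Sircar \cite{GS23}, who treat the infinite horizon and the master equation, take $\eps$ small and the discount rate large. No smallness is needed when the price depends on $Q$ alone \cite{CLT24}, since the game is then Lasry--Lions monotone; see \cite{JM26} for the general monotone theory. Graber and Matter \cite{GMa24}, building on \cite{GMe23}, approached uniqueness through the \emph{error map}, the difference between $Q$ and the aggregate best response to $Q$. They showed that it is monotone for certain first-order Cournot games with nonlinear demand, convex costs and no boundary. On this basis they suggested that the smallness hypotheses of \cite{GIN21,GS23} are unnecessary.

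In this paper we show that, on a finite horizon, some such hypothesis is necessary. We prove two results, each valid for every $\eps>0$. To our knowledge they give the first examples of multiple equilibria in this model.

The first, Theorem \ref{thm:rigid}, is a converse to the theorem of Graber and Mouzouni. Among the demands that satisfy the prudence condition of \cite{GS23}, uniqueness holds for all data exactly when $P$ is affine up to the static equilibrium quantity. For every other demand there are data with as many equilibria as we wish. These data have a positive discount rate and a terminal payoff that is nondecreasing but not concave. Concavity of the terminal payoff is not assumed in \cite{GMo20,GIN21}, but it is assumed in \cite{GMa24}, so one could hope that it is the missing hypothesis.

The second result, Theorem \ref{thm:concave}, shows that it is not. We find a smooth, strictly concave demand and a concave terminal payoff for which there are two equilibria. Each firm then solves a strictly concave static problem and produces less when the others produce more. Without noise and discounting, the argument of Graber and Matter gives uniqueness for the same data, so it is the noise that creates the second equilibrium. In contrast with examples such as those of \cite{BF19}, the profit function gives the firms no incentive to imitate one another.

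Both constructions use a terminal payoff designed for the purpose. We do not decide the case of zero terminal payoff, or the infinite-horizon problem of \cite{GS23}.

The model is set out below. Section \ref{sec:zeros} begins with the basic properties of best responses and then treats general and concave terminal payoffs in turn. Section \ref{sec:examples} applies the results to particular demands, including the one considered in \cite{GMa24}.

\subsection{Description of the Model}
Let $\eps,\sigma,T>0$ and $r\ge0$. A firm that produces at rate $v_t\ge 0$ has reserves $\mathrm dX_t=-v_t\dif t+\sigma\dif W_t$, and it leaves the market at the time $\vartheta$ when they reach $0$. Given $Q$, it maximizes
\begin{equation}\label{payoff}
\mathbb E\left[\int_0^{T\wedge\vartheta}e^{-rt}v_tP(v_t+\eps Q(t))\dif t+e^{-rT}u_T(X_{T\wedge\vartheta})\right].
\end{equation}

\begin{assumption}\label{ass:P}
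The function $P\in C([0,\infty))\cap C^3((0,\infty))$ satisfies the following:
\begin{itemize}
\item $P'<0$ on $(0,\infty)$, $\limsup_{z\to0}P'(z)<0$, and $P(\eta)=0$ for some $\eta>0$.
\item The relative prudence $-zP''(z)/P'(z)$ is bounded above by some $\bar\rho\in[1,\frac{2+\eps}{1+\eps})$.
\end{itemize}
\end{assumption}

We call $(u_T,m_0)$ \emph{admissible} if $u_T$ is smooth, nondecreasing and constant for large $x$, with $u_T(0)=0$, and if $m_0\in C_c^\infty((0,\infty))$ is a probability density. Rates above $\eta$ earn a negative price, so we restrict the controls to $[0,\eta]$. Define
\begin{equation}\label{H}
H(p,y):=\max_{0\le v\le\eta}v\,(P(v+y)-p),
\end{equation}
and let $q(p,y)$ be the maximizer. The mean field game system on $(0,T)\times(0,\infty)$ is
\begin{subequations}\label{mfg}
\begin{align}
&u_t+\tfrac{\sigma^2}2u_{xx}-ru+H(u_x,\eps Q)=0, && u(t,0)=0,\quad u(T,\cdot)=u_T,\label{hj}\\
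&m_t-\tfrac{\sigma^2}2m_{xx}-\big(q(u_x,\eps Q)m\big)_x=0, && m(t,0)=0,\quad m(0,\cdot)=m_0,\label{fp}\\
&Q(t)=\int_0^\infty q(u_x(t,x),\eps Q(t))\,m(t,x)\dif x.\label{clear}
\end{align}
\end{subequations}
Each $Q\in\mathcal C:=C([0,T];[0,\eta])$ determines $u$ and $m$ through \eqref{hj} and \eqref{fp}. Following \cite{GMa24}, we define the error map by
\begin{equation}
E[Q](t):=Q(t)-\int_0^\infty q(u_x(t,x),\eps Q(t))\,m(t,x)\dif x.
\end{equation}
An \emph{equilibrium} is a zero of $E$ in $\mathcal C$.

The system has a scaling that leaves $P$ and $\eps$ unchanged. For $k>0$, the path $Q$ is an equilibrium if and only if $Q(\cdot/k)$ is an equilibrium after the substitution
\begin{equation}\label{scaling}
(\sigma^2,\ r,\ T,\ u_T,\ m_0)\longmapsto\big(k\sigma^2,\ r/k,\ kT,\ ku_T(\cdot/k),\ k^{-1}m_0(\cdot/k)\big).
\end{equation}
Thus an example with small noise gives an example with any prescribed noise.

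\section{Zeros of the Error Map}\label{sec:zeros}

\subsection{Best responses and market clearing}
In this subsection Assumption \ref{ass:P} holds and the data are admissible.

\begin{lemma}\label{lem:static}
The maximizer $q(p,y)$ is unique, and it is positive exactly when $p<P(y)$. On $[0,\infty)^2$ it is Lipschitz and nonincreasing in $p$, and $y+q(p,y)$ is increasing in $y$. On the set $\{y>0,\ 0\le p<P(y)\}$ it is $C^2$, with $q_p<0$ and
\begin{equation}\label{psi}
\psi:=-H_y=-qP'(q+y)=P(q+y)-p,\qquad H=q\psi,\qquad H_p=-q.
\end{equation}
For every sub-probability measure $\pi$ on $[0,\infty)$, the function
\begin{equation}\label{clearing}
Z\longmapsto Z-\int q(p,\eps Z)\dif\pi(p)
\end{equation}
has slope at least $1-\eps\frac{\bar\rho-1}{2-\bar\rho}>0$, and it has exactly one zero in $[0,\eta]$.
\end{lemma}

\begin{proof}
The second derivative in $v$ of the function in \eqref{H} is $2P'+vP''\le(2-\bar\rho)P'<0$. On the stated set the maximizer solves $P(q+y)+qP'(q+y)=p$. This and the envelope theorem give \eqref{psi}. Implicit differentiation gives
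\begin{equation}\label{qp}
q_p=\frac1{2P'+qP''},\qquad q_y=-\frac{P'+qP''}{2P'+qP''}\in\Big(-1,\frac{\bar\rho-1}{2-\bar\rho}\Big].
\end{equation}
The other claims follow, because $|P'|$ is bounded below on $(0,\eta]$ and $0\le q\le\eta$.
\end{proof}

We call the zero of \eqref{clearing} the \emph{clearing quantity} of $\pi$. For $Q\in\mathcal C$, let $\Phi[Q](t)$ be the clearing quantity of the image of $m(t,x)\dif x$ under $u_x(t,\cdot)$. The equilibria are the fixed points of $\Phi$.

\begin{lemma}\label{lem:dynamic}
For $Q\in\mathcal C$, equation \eqref{hj} has a unique bounded strong solution $u$. It is the value function, and $q^*:=q(u_x,\eps Q)$ is an optimal feedback. Moreover:
\begin{enumerate}
\item[(i)] Along an optimal trajectory, $e^{-rt}u_x(t,X_t)$ stopped at $\vartheta$ is a martingale.
\item[(ii)] $0\le u_x\le\max\{P(0),\sup u_T'\}$.
\item[(iii)] The map $\Phi:\mathcal C\to\mathcal C$ is continuous and has relatively compact range. The same holds jointly in $(Q,b)$ if one part of $m_0$ is translated, within $(0,\infty)$, by a parameter $b$ in a compact interval.
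\end{enumerate}
In particular, an equilibrium exists.
\end{lemma}

\begin{proof}
The Hamiltonian is globally Lipschitz in $p$. The $L^s$ theory \cite[Chapter IV]{LSU68} therefore gives a unique bounded solution with $u_t,u_{xx}\in L^s_{\rm loc}$ for all $s<\infty$. It also shows that $u_x$ is bounded and H\"older continuous up to the boundary, uniformly in $Q$. It\^o's formula holds for such functions \cite[Section 2.10]{Kry80}, so the usual verification argument applies. Differentiating \eqref{hj}, we see that $p=u_x$ has the same Sobolev regularity in the interior and solves
\begin{equation}\label{peq}
p_t+\tfrac{\sigma^2}2p_{xx}-q^*p_x-rp=0.
\end{equation}
This proves (i). Let $M$ be the constant in (ii). Since $H(M,\cdot)=0$, comparison gives $0\le u\le Mx$. Hence (ii) holds at $x=0$, and by (i) it holds everywhere.

The drift in \eqref{fp} is bounded by $\eta$. So $m$ is bounded and H\"older continuous \cite[Chapter III]{LSU68}, and its mass in $[x,\infty)$ has a Gaussian bound, uniformly in $Q$ and $b$. By Lemma \ref{lem:static}, the functions $\Phi[Q]$ are then equicontinuous. Continuity of $\Phi$ follows from these bounds and from uniqueness for \eqref{hj} and \eqref{fp}. Schauder's theorem gives a fixed point.
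\end{proof}

\subsection{When the terminal payoff need not be concave}
Suppose that $e^{-rT}u_T$ has constant slope $\lambda$ on the set of reserves that a firm can reach. Its optimal rate is then $q(\lambda e^{rt},\eps Q(t))$, which we call \emph{plan $\lambda$}. Near a convex corner of $u_T$ the firm must choose between two plans. The effect of this choice on the market is measured by $q$, and the effect of the market on this choice is measured by $\psi$. For linear demand these two functions are proportional. The next lemma says that otherwise they bend in opposite directions somewhere. Primes on $q$ and $\psi$ denote derivatives in $p$.

\begin{lemma}\label{lem:curv}
Let $0<y<\eta$. If $P$ is not affine on $(y,y+q(0,y))$, then $q''\psi''<0$ at $(p_0,y)$ for some $p_0\in(0,P(y))$.
\end{lemma}

\begin{proof}
By \eqref{psi} we have $(q\psi)'=-q$. Differentiating and multiplying by $\psi''$ gives
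\[
-q'(1+2\psi')\psi''=\psi\,q''\psi''+q\,(\psi'')^2 .
\]
If $q''\psi''\ge0$ on $(0,P(y))$, it follows that $(1+2\psi')^2$ is nondecreasing there. On the other hand, \eqref{psi} and \eqref{qp} give
\[
1+2\psi'=-\frac{qP''(q+y)}{2P'(q+y)+qP''(q+y)},
\]
which tends to $0$ as $p\uparrow P(y)$. Hence $1+2\psi'$ vanishes identically, and $P''=0$ on $(y,y+q(0,y))$.
\end{proof}

Let $Q_*>0$ be the static equilibrium, defined by $Q_*=q(0,\eps Q_*)$, and put
\begin{equation}
z_*:=(1+\eps)Q_* .
\end{equation}
Since $u_x\ge0$, every equilibrium satisfies $Q\le q(0,\eps Q)$. Thus $Q\le Q_*$ and $q^*+\eps Q\le z_*$, so $[0,z_*]$ contains all the quantities that can occur.

In static Cournot games, a determinant of the wrong sign is the classical source of multiple equilibria \cite{KM87}. We now find such a determinant for firms that choose between plans.

\begin{lemma}\label{lem:det}
Suppose that $P$ is not affine on $[0,z_*]$. Then there are $y_0\in(0,\eps Q_*)$, $d\in\{1,2\}$, $c_0>0$, and numbers $\lambda_i^0\ne\lambda_i^1$ in $[0,e^{-c_0}P(y_0))$ for $1\le i\le d$, with the following property. For $f\in\{q,\psi\}$ put
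\[
[f]_i(t):=f(\lambda_i^1e^{rt},y_0)-f(\lambda_i^0e^{rt},y_0).
\]
If $0<rT\le c_0$, then the $d\times d$ matrix $G_{ij}:=\int_0^Te^{-rt}[\psi]_i[q]_j\dif t$ has negative determinant.
\end{lemma}

\begin{proof}
We first give a criterion for $d=2$. Fix $y_0$ and consider the plane curves $\gamma_f(p)=(f(p),pf'(p))$. Let $\mathcal W_f$ be the determinant of the two chords $\gamma_f(\lambda_i^1)-\gamma_f(\lambda_i^0)$. As $rT\to0$,
\[
\Omega_f(t,t'):=[f]_1(t)[f]_2(t')-[f]_2(t)[f]_1(t')=r(t'-t)\big(\mathcal W_f+o(1)\big)
\]
uniformly in $t,t'\in[0,T]$. By the Cauchy--Binet formula,
\[
\det G=\iint_{t<t'}e^{-r(t+t')}\,\Omega_\psi\Omega_q\dif t\dif t'.
\]
So it is enough to find chords with $\mathcal W_q\mathcal W_\psi<0$. Chords can be taken arbitrarily short, so we may replace either of them by a tangent vector $\gamma_f'(p)=(f',f'+pf'')$.

The intervals $(y,y+q(0,y))$ with $0<y<\eps Q_*$ cover $(0,z_*)$. Hence the set $Y$ of those $y$ for which $P$ is not affine on this interval is open and nonempty. There are three cases.

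\emph{Case 1: $\psi'(0,y_0)<0$ for some $y_0\in Y$.} Use the tangents at $0$ and at the point $p_0$ of Lemma \ref{lem:curv}. Then $\mathcal W_f=p_0f'(0)f''(p_0)$, so $\mathcal W_q\mathcal W_\psi<0$.

\emph{Case 2: $\psi'(0,y_0)>0$ for some $y_0\in Y$.} Take $d=1$, $\lambda_1^0=0$ and $\lambda_1^1>0$ small. Then $[q]_1<0<[\psi]_1$ when $rT$ is small.

\emph{Case 3: $\psi'(0,y)=0$ for all $y\in Y$.} For such $y$, both $P+qP'$ and $P'+qP''$ vanish at $z=y+q(0,y)$. So $PP''=(P')^2$ on an open interval of such points, and there $P(z)=Ce^{-kz}$ with $k>0$. Fix $y_0\in Y$ with $y_0+q(0,y_0)$ in this interval. For small $p$ we have
\[
p=(1-kq)P,\qquad 1/q'=-k(2-kq)P,\qquad \psi'=kpq'.
\]
In particular $q''(0)\neq0$, so $\mathcal E(p):=pq''/q'$ is strictly monotone on some interval $[0,p_2]$ on which these formulas hold. Also $\gamma_q'=q'\,(1,1+\mathcal E)$ and $\gamma_\psi'=kpq'\,(1,2+\mathcal E)$. The tangent at $p_1\in(0,p_2)$ and the chord from $0$ to $p_2$ give
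\[
\mathcal W_q=q'(p_1)\int_0^{p_2}\big(\mathcal E-\mathcal E(p_1)\big)q'\dif p,\qquad
\mathcal W_\psi=k^2p_1q'(p_1)\int_0^{p_2}\big(\mathcal E-\mathcal E(p_1)\big)pq'\dif p.
\]
By Chebyshev's integral inequality, the means of $\mathcal E$ with weights $|q'|$ and $p|q'|$ are different. Choose $p_1$ so that $\mathcal E(p_1)$ lies strictly between them.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\eps>0$ and let $P$ satisfy Assumption \ref{ass:P}.
\begin{enumerate}
\item[(a)] If $P$ is affine on $[0,z_*]$, then there is exactly one equilibrium for all $\sigma,T>0$, all $r\ge0$ and all admissible data.
\item[(b)] Otherwise there is $c_0>0$, depending only on $P$ and $\eps$, with the following property. For all $r,T>0$ with $rT\le c_0$ and every $N\in\mathbb N$, there are admissible data and $\sigma_0>0$ such that the game has more than $N$ equilibria for every $\sigma\in(0,\sigma_0]$.
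\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is essentially the theorem of Graber and Mouzouni, and we include the short argument. Let $\tilde P$ be the affine function that agrees with $P$ on $[0,z_*]$. For $p\ge0$ and $y\le\eps Q_*$, the point $q(p,y)$ also satisfies the first-order condition for $\tilde P$. Hence in any equilibrium $u$ solves \eqref{hj} for $\tilde P$, and $q^*$ is optimal for $\tilde P$. For this demand, $Q$ enters \eqref{payoff} only through the term $\eps\tilde P'\int_0^Te^{-rt}Q(t)\,\mathbb E[v_t\mathbf 1_{t<\vartheta}]\dif t$. Given two equilibria $Q^1,Q^2$, test each optimal control against the other and add. This yields $\int_0^Te^{-rt}(Q^1-Q^2)^2\dif t\le0$. We turn to (b).

\emph{Step 1: a game with finitely many types.} Take the objects of Lemma \ref{lem:det}. Since $\det G<0$, we have $G\theta=-\Lambda\theta$ for some $\Lambda>0$ and some real $\theta\ne0$. Discard any index with $\theta_i=0$, and exchange $\lambda_i^0$ with $\lambda_i^1$ if $\theta_i<0$. We may then assume that all $\theta_i$ are positive.

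Let $Q_0=y_0/\eps$ and $\mu_0=Q_0/q(0,y_0)$. Then $\mu_0<1$, because $Q_0<Q_*$. For small $h>0$ we divide the firms as follows. A mass $\mu_0$ follows plan $0$. There are cohorts $(i,l)$, for $1\le i\le d$ and $1\le l\le N$, of mass $h\theta_i$ each. The remaining firms follow plan $P(0)$ and so produce nothing. In \emph{configuration} $k\in\{0,\dots,N\}$, cohort $(i,l)$ follows plan $\lambda_i^1$ if $l\le k$ and plan $\lambda_i^0$ if $l>k$. Let $Q^k(t)$ be the clearing quantity of the resulting distribution of $\lambda e^{rt}$. By the implicit function theorem, uniformly in $t$,
\[
Q^k=Q_0+O(h),\qquad Q^k-Q^{k-1}=\frac h{D_0}\sum_j\theta_j[q]_j+O(h^2),
\]
where $D_0=1-\eps\mu_0q_y(0,y_0)>0$. For $a\in\{0,1\}$ define
\[
V_i^a(x,Q):=\lambda_i^ax+\int_0^Te^{-rt}H(\lambda_i^ae^{rt},\eps Q(t))\dif t,\qquad R_i[Q]:=V_i^1(0,Q)-V_i^0(0,Q).
\]
Since $H_y=-\psi$,
\[
R_i[Q^k]-R_i[Q^{k-1}]=-\frac{\eps h}{D_0}(G\theta)_i+O(h^2)=\frac{\eps h\Lambda\theta_i}{D_0}+O(h^2).
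\]
Fix $h$ so small that these differences are all positive. In particular the $Q^k$ are distinct. Choose $x_{il}\in\mathbb R$ with
\[
R_i[Q^{l-1}]<(\lambda_i^0-\lambda_i^1)x_{il}<R_i[Q^l].
\]
Then $V_i^1(x_{il},Q^k)-V_i^0(x_{il},Q^k)$ is positive for $l\le k$ and negative for $l>k$. So there are $\gamma>0$ and $\varrho\in(0,1)$ such that the closed balls $\mathcal B_k\subset\mathcal C$ with center $Q^k$ and radius $\varrho$ are disjoint, and
\begin{equation}\label{strict}
V_i^a(x,Q)\ge V_i^{1-a}(x,Q)+2\gamma\qquad\text{if }Q\in\mathcal B_k,\quad|x-x_{il}|\le\varrho,\quad a=\mathbf 1_{l\le k}.
\end{equation}

\emph{Step 2: the data.} Let $g_i$ be the convolution of $\max\{\lambda_i^0x,\lambda_i^1x\}$ with an even mollifier of small support. It is smooth, convex and nondecreasing, and for $a\in\{0,1\}$,
\begin{equation}\label{gi}
g_i(x)=\lambda_i^ax\quad\text{if }g_i'(x)=\lambda_i^a,\qquad
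g_i(x)\le\lambda_i^{1-a}x+\gamma\quad\text{if }g_i'(x)\ne\lambda_i^a.
\end{equation}
Put $\ell=\eta T+3+\max|x_{il}|$ and $L_i=(3i+1)\ell$. Choose $u_T$ so that $e^{-rT}u_T'$ equals $P(0)$ on $[0,2\ell]$, equals $g_i'(\cdot-L_i)$ on $[L_i-\ell,L_i+\ell]$, and vanishes on $[9\ell,\infty)$. Let $m_0$ place the idle firms within distance $\varrho$ of $\ell$, cohort $(i,l)$ within $\varrho$ of $L_i+x_{il}$, and the mass $\mu_0$ within $\varrho$ of $10\ell$.

\emph{Step 3: small noise.} Let $Q\in\mathcal B_k$. The constants $C$ below do not depend on $Q$ or on $\sigma\le1$. Outside an event of probability at most $C\sigma$ we have $\sigma\sup_t|W_t|\le1$, and every firm stays in the interval in which it started.

Consider a firm of cohort $(i,l)$ that starts at $L_i+x$, and let $a=\mathbf 1_{l\le k}$. Subtract from all its payoffs the constant by which $e^{-rT}u_T$ differs from $g_i(\cdot-L_i)$. By following plan $\lambda_i^a$ it earns at least $V_i^a(x,Q)-C\sigma$ on average. Now let $X$ be its optimal trajectory, and let $S$ be the event $\{g_i'(X_T-L_i)\ne\lambda_i^a\}$. Suppose that $\sigma\sup|W|\le1$. By \eqref{gi} and the definition of $H$, the realized payoff is at most $V_i^a(x,Q)+C\sigma|W_T|$ outside $S$, and at most $V_i^{1-a}(x,Q)+\gamma+C\sigma|W_T|$ on $S$. Taking expectations and using \eqref{strict}, we get $\mathbb P(S)\le C\sigma$.

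Thus each firm in the population satisfies $\vartheta>T$ and $e^{-rT}u_T'(X_T)=\lambda$ with probability at least $1-C\sigma$, where $\lambda$ is its plan in configuration $k$. By Lemma \ref{lem:dynamic}(i) and (ii),
\[
\sup_{t\le T}\mathbb E\big[|u_x(t,X_t)-\lambda e^{rt}|\mathbf 1_{t<\vartheta}\big]\le C\sigma .
\]
Lemma \ref{lem:static} now gives $\|\Phi[Q]-Q^k\|_\infty\le C\sigma$. For small $\sigma$, the map $\Phi$ therefore sends each of the $N+1$ balls $\mathcal B_k$ into itself. By Schauder's theorem, each ball contains an equilibrium.
\end{proof}

\subsection{When the terminal payoff is concave}
Firms can no longer be made indifferent between two distant plans, so we need another mechanism. Fix $\eps>0$. We use the demand
\begin{equation}\label{softcap}
P(z)=2-\omega\log\big(1+e^{(z-z_1)/\omega}\big),\qquad z_1>2,\quad 0<\omega<1 .
\end{equation}
It is smooth with $P'<0$ and $P''<0$, so it satisfies Assumption \ref{ass:P}. Moreover $P_0-\omega\le P\le P_0$, where $P_0(z)=2-(z-z_1)^+$ is a linear demand with a price cap.

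Throughout this subsection $\nu=\sigma^2/2$, and $s=T-t$ is the time to go. Reserves are measured from a large level $L$, so position $x$ means reserves $L+x$. To a path $Q$ we associate
\begin{equation}
\kappa(s):=z_1-\eps Q(T-s),\qquad K(s):=\int_0^s\kappa .
\end{equation}
We call $\kappa$ the \emph{capacity}. It is the largest rate that sells at the capped price.

A firm with $u_x$ close to $2$ either rests or produces at capacity, much as in the bang-bang problem of Bene\v s \cite{Ben76}. We choose $u_T$ so that, for small noise, the sign of $u_x-2$ is decided by two competing rare events. The switching curve can then be computed by the logarithmic transformation (see \cite{FS06}). There will be three groups of firms. The first follows the switching curve, except during $n$ intervals of rest. The third is myopic and reacts nonlinearly to the others. Because of this reaction, each interval of rest multiplies a perturbation of $K$ by a factor larger than $1$ as $s$ increases. The second group carries the amplified perturbation back to the end of the horizon, which closes the loop.

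\subsubsection*{The switching curve}
Let $n\ge1$ and $T=2\cdot4^n$. Define
\[
a_j(s,x):=\min_{1\le\lambda\le3}\big\{4^j(27-10\lambda)-\lambda x+\lambda^2s\big\},\qquad a:=\max_{0\le j\le n}a_j .
\]
The function $a(0,\cdot)$ is piecewise linear with slopes $-1$ and $-3$. Applying the minimax theorem to each $a_j$ gives the Hopf--Lax formula
\begin{equation}\label{HL}
a(s,x)=\max_{x'}\Big\{a(0,x')-\frac{(x-x')^2}{4s}\Big\}.
\end{equation}
Given $K$, let $\xi(s)$ be the unique solution $x$ of $3(x-K(s))+9s=a(s,x)$. Solving this for each $j$ and $\lambda$, and writing $w=3+\lambda$, we find
\begin{equation}\label{xi}
\begin{gathered}
\xi=\max_{0\le j\le n}\xi_j,\qquad \xi_j(s)=4^j\,\Xi\big(4^{-j}s,4^{-j}K(s)\big),\\
\Xi(s,k):=-10-6s+\min_{4\le w\le6}\Big\{ws+\frac{57+3k}w\Big\}.
\end{gathered}
\end{equation}
The minimizer $w$ is the point of $[4,6]$ nearest to $\sqrt{(57+3k)/s}$. For $s,k\ge0$ the function $\Xi$ is $C^1$, with $\Xi_s=w-6$ and $\Xi_k=3/w$. Also $\Xi\le(k-1)/2$, with equality when $w=6$.

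\begin{lemma}\label{lem:curve}
There are absolute constants $C$ and $\delta_0\in(0,\frac12)$ with the following property. Let $\delta\le\delta_0$, and let $K$ be Lipschitz with $K(0)=0$ and $|K'-2|\le\delta$. Then there are times $\alpha_j<\beta_j$, for $0\le j<n$, such that:
\begin{enumerate}
\item[(i)] The point $4^{-j}(\alpha_j,\beta_j,\xi(\beta_j))$ is within $C\delta$ of $(3,4,2)$.
\item[(ii)] $\xi(\alpha_j)=\xi_j(\alpha_j)=\xi_j(\beta_j)=\xi(\beta_j)=\frac12(K(\beta_j)-4^{j+1})$, and $\xi>\xi(\beta_j)$ on $(\alpha_j,\beta_j)$.
\item[(iii)] Outside $I:=\bigcup_j[\alpha_j,\beta_j]$, the maximum in \eqref{xi} is attained by a single $j$. The corresponding $w$ satisfies $w-6+3(2-\delta)/w\ge\frac16$, so $\xi'\ge\frac16$ a.e.\ outside $I$.
\item[(iv)] $\xi'\le K'/2$ a.e., and $\xi=(K-1)/2$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis on $K$ is invariant under $K\mapsto4^{-j}K(4^j\,\cdot)$, so it is enough to compare $\xi_0$ with $\xi_1$. We have $\xi_j'=w-6+3K'/w$. This expression increases with $w\in[4,6]$, so it is at most $K'/2$.

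First let $K(s)=2s$. Then $w$ is nonincreasing in $s$, so $\xi_0$ is concave. At $s=3$ we find $w=5$, $\xi_0=2$ and $\xi_0'=\frac15$. At $s=4$ we find $w=\frac92$, $\xi_0=2$ and $\xi_0'=-\frac16$. For $s\le7$ we have $\xi_1=(K-4)/2=s-2$. Since $\xi_1'(s)=\xi_0'(s/4)\ge\xi_0'(s)$, the function $\xi_1-\xi_0$ is nondecreasing, and it has a simple zero at $s=4$.

Now let $K$ be general. For $s\ge30$ both minimizers equal $4$, and $\xi_1-\xi_0=\frac{51}4$. For $s\le30$, the functions $\xi_0,\xi_1$, their derivatives and their minimizers differ by $O(\delta)$ from those for $K=2s$. We still have $\xi_1=(K-4)/2$ on $[0,7]$ and $\xi_0=(K-1)/2$ on $[0,1]$. Hence $\xi_1-\xi_0$ has a single zero $\beta_0=4+O(\delta)$, at which it changes from negative to positive. There is $\alpha_0=3+O(\delta)$ with $\xi_0(\alpha_0)=\xi_0(\beta_0)<\xi_0$ on $(\alpha_0,\beta_0)$. For $s\le\alpha_0$, the minimizer for $\xi_0$ is at least $5-O(\delta)$.

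After rescaling, we see that $\xi_j$ is the unique largest of $\xi_0,\dots,\xi_n$ on $(\beta_{j-1},\beta_j)$. The same holds for $\xi_0$ on $[0,\beta_0)$ and for $\xi_n$ on $(\beta_{n-1},T]$. All four claims follow.
\end{proof}

The lengths of the intervals of rest will be governed by the following system for $(\alpha,\beta,x)$, in which $c_1,c_2,c_3,\Delta,J$ are parameters:
\begin{equation}\label{cell}
\begin{gathered}
\Xi(\alpha,k_\alpha)=\Xi(\beta,k_\beta)=\tfrac12(k_\beta-4)=x,\\
k_\alpha:=\frac{(2+c_1)\alpha-c_2x+J}{1+c_3},\qquad
k_\beta:=\frac{(2+c_1)\beta-c_2x+J-\Delta(\beta-\alpha)}{1+c_3}.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:cell}
There are a neighborhood $\mathcal N$ of $(3,4,2)$ and a constant $\delta_1>0$ such that \eqref{cell} has exactly one solution in $\mathcal N$ whenever all five parameters lie in $[-\delta_1,\delta_1]$. The length $D(J):=\beta-\alpha$ is smooth in $J$, with $0<D\le2$ and $D'\le-\frac1{15}$.
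\end{lemma}

\begin{proof}
When the parameters vanish, $(3,4,2)$ is a solution, and $\Xi$ is smooth near the points involved. Differentiating in $J$ at this solution gives
\[
\tfrac15\alpha'+\tfrac35=-\tfrac16\beta'+\tfrac23=\beta'+\tfrac12=x'.
\]
This linear system is nonsingular, with $\alpha'=\frac3{14}$ and $\beta'=\frac17$. So $D'=-\frac1{14}$ there, and the implicit function theorem completes the proof.
\end{proof}

\subsubsection*{Choice of constants}
Fix an absolute constant $\delta\le\delta_0$, small enough for the estimates below, such that the points in Lemma \ref{lem:curve}(i) lie in $\mathcal N$. Let $\mathfrak b:\mathbb R\to\mathbb R$ equal $\frac17$ on $(-\infty,-2]$ and $-3$ on $[-1,\infty)$, and be affine in between. The diffusion
\begin{equation}\label{Yhat}
\mathrm d\hat Y=\mathfrak b(\hat Y)\dif t+\sqrt2\dif W
\end{equation}
is positive recurrent. Let $2c_*\in(0,1)$ be the mass that its invariant law gives to $(1,\infty)$. Put
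\[
\mu=\tfrac1{20}\min\{\delta,\delta_1\},\qquad \mu_1=\mu,\qquad\mu_2=\tfrac12c_*\mu,\qquad\mu_3=1-\mu_1-\mu_2,
\]
\[
f_0=2c_*\mu,\qquad z_1=2+\eps(2\mu_3+f_0),\qquad \frac1c=\frac1\eps+\frac{\mu_3}2,\qquad\frac1{c'}=\frac1\eps+\mu_3 .
\]
The $\mu_i$ are the masses of the three groups. Note that $c'<c\le4$.

For the demand $P_0$, a firm with $p=0$ produces $q_0(\kappa):=\max\{\kappa,1+\kappa/2\}$. If the third group does so, the market clears when the total output of the other two groups is
\begin{equation}\label{F}
F(\kappa):=\frac{z_1-\kappa}\eps-\mu_3q_0(\kappa)=f_0+\frac{(2-\kappa)^+}c-\frac{(\kappa-2)^+}{c'}.
\end{equation}
The inverse of this function is
\begin{equation}\label{Finv}
F^{-1}(f)=2+c(f_0-f)-(c-c')(f_0-f)^+ .
\end{equation}
Let $\kappa_1$ solve $F(\kappa_1)=\mu_2\kappa_1$. Since $f_0>2\mu_2$, we have $\kappa_1>2$, and therefore
\[
\Delta:=(c-c')(f_0-\mu_2\kappa_1)\in(0,4\mu].
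\]
None of these constants depends on $n$. We now fix $n$ so large that
\begin{equation}\label{gain}
c\mu_2\,(1+\Delta/15)^n\ge2(1+c\mu_2).
\end{equation}
We work in the nonempty closed convex set $\mathcal Q:=\{Q\in\mathcal C:|\kappa-2|\le\delta\}$.

We need three facts about the maximizer $q=q(p,z_1-\kappa)$ for the demand \eqref{softcap}, when $|\kappa-2|\le\delta$:
\begin{equation}\label{bang}
q=0\ \text{ if }p\ge2,\qquad|q-\kappa|\le\frac{5\omega}{2-p}\ \text{ if }1\le p<2,\qquad q\to q_0(\kappa)\ \text{ as }(p,\omega)\to0 .
\end{equation}
The first holds because $P<2$. For the second, the function $v\mapsto v(2-p-(v-\kappa)^+)$ lies at least $\frac12(2-p)|v-\kappa|$ below its value at $\kappa$. Replacing $P_0$ by $P$ lowers it everywhere, and by at most $\frac52\omega$ at $\kappa$. The third holds uniformly in $\kappa$, by uniqueness of the limiting maximizer. We always take $\omega$ so small that $q\le3$ for all $p\ge0$.

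\subsubsection*{The terminal payoff}
For $0<\nu<1$ define
\begin{align*}
A(s,x)&:=\frac1{\sqrt{4\pi\nu(s+\nu)}}\int_{\mathbb R}\exp\Big(\frac{a(0,x')}\nu-\frac{(x-x')^2}{4\nu(s+\nu)}\Big)\dif x',\\
B(s,x)&:=\exp\Big(\frac{3(x-K(s))+9s}\nu\Big).
\end{align*}
Then $\Lambda:=-\nu A_x/A$ takes values in $[1,3]$, so $\nu\partial_x\log(B/A)\ge4$. Let $\xi^\nu(s)$ be the unique point where $A=B$. By \eqref{HL} and Laplace's method, $\nu\log A\to a$ locally uniformly on $[0,T]\times\mathbb R$ as $\nu\to0$. Hence $\xi^\nu-\xi\to0$, uniformly in $s$ and in $Q\in\mathcal Q$.

Let $\chi$ be a smooth odd function with $0\le\chi'\le1$, such that $\chi(x)=x$ on $[0,1]$ and $\chi=2$ on $[3,\infty)$. For $\theta>0$ define $u_T$ by $u_T(0)=0$ and
\begin{equation}\label{uT}
u_T'(L+x)=2+\chi\big(\theta\,(A-B)(0,x)\big).
\end{equation}
This function does not depend on $Q$. It is smooth, concave and nondecreasing, and it is constant for large $x$.

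\begin{lemma}\label{lem:policy}
For each $\nu\in(0,1)$ one can choose $\theta>0$, $\omega\in(0,\nu)$, $r_0>0$ and $L>(\eta+10)T$ so that the following holds for all $r\in[0,r_0]$, $Q\in\mathcal Q$, $s\in[0,T]$ and $|x|\le10T$:
\[
q^*=0\quad\text{if }x\le\xi^\nu(s)-\nu,\qquad\qquad|q^*-\kappa(s)|\le\nu\quad\text{if }x\ge\xi^\nu(s)+\nu .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: barriers.} Let $\cL_v=-\partial_s+\nu\partial_{xx}-v\partial_x$. Direct computation gives
\[
\cL_vA=\frac{v\Lambda}\nu A,\qquad\cL_vB=\frac{3(\kappa-v)}\nu B,\qquad
\cL_v\sqrt{AB}=\Big(\frac{v\Lambda+3(\kappa-v)}2-\frac{(\Lambda+3)^2}4\Big)\frac{\sqrt{AB}}\nu .
\]
For $0\le v\le\kappa$ the last bracket is at most $\frac{15}4-4<0$. Define
\[
\overline U=\begin{cases}A-B/2,&2A\ge B,\\ \sqrt{2AB}-B,&2A\le B,\end{cases}\qquad\qquad
\underline U=\begin{cases}A-\sqrt{2AB},&A\ge2B,\\ A/2-B,&A\le2B.\end{cases}
\]
Both are locally $C^{1,1}$ functions of $(A,B)$, both decrease in $x$, and
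\[
-B\le\underline U\le A-B\le\overline U\le A .
\]
The formulas above show that
\begin{equation}\label{barrier}
\begin{aligned}
\cL_0\overline U&\le0\ \text{ where }\overline U>0,&\qquad\cL_\kappa\overline U&\le0\ \text{ where }\overline U<0,\\
\cL_0\underline U&\ge0\ \text{ where }\underline U>0,&\qquad\cL_\kappa\underline U&\ge0\ \text{ where }\underline U<0.
\end{aligned}
\end{equation}

\emph{Step 2: parameters.} Put $U(s,x)=(u_x(T-s,L+x)-2)/\theta$. By \eqref{peq} and Lemma \ref{lem:dynamic}(ii), we have $0\le\cL_{q^*}U\le4r/\theta$. Since $q^*\le3$, Lemma \ref{lem:dynamic}(i) and \eqref{uT} give
\begin{equation}\label{growth}
|U|+A+B\le C_1e^{3|x|/\nu}+\frac4\theta\big(rT+\mathbb P(\vartheta\le T)\big).
\end{equation}
Here the probability refers to a firm starting from $(s,x)$, and $C_1$ depends only on $\nu$ and $n$.

Choose $\gamma>0$ such that $A,B\ge20\gamma$ for $|x|\le10T$, all $s$ and all $Q\in\mathcal Q$. Choose $R>13T$ with
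\[
(C_1e^{3R/\nu}+1)\,\mathbb P\Big(\sqrt{2\nu}\sup_{t\le T}|W_t|\ge R-13T\Big)\le\gamma .
\]
Next choose $\theta$ such that $2\theta(A+B)\le1$ for $|x|\le R$. Then $U=A-B$ at $s=0$ for $|x|\le R$. Finally, take $r_0$ and $\omega$ small and $L>R$ large. In particular, we require that the last term of \eqref{growth} be at most $1$ for $|x|\le R$. All these choices are uniform in $Q\in\mathcal Q$.

\emph{Step 3: comparison.} Let $|x|\le R$, and suppose that $U>\overline U+\gamma$. If $\overline U>0$, then $q^*=0$ by \eqref{bang}. If $\overline U<0$, then $u_x\ge1$, so $q^*\le\kappa+5\omega$. Suppose instead that $U<\underline U-\gamma$. If $\underline U<0$, then $u_x\le2-\theta\gamma$, so $q^*\ge\kappa-5\omega/(\theta\gamma)$. If $\underline U>0$, we use only that $q^*\ge0$. Since the barriers decrease in $x$, \eqref{barrier} shows the following for small $\omega$ and $r_0$. Each of the functions $Z=U-\overline U$ and $Z=\underline U-U$ satisfies
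\[
\cL_{q^*}Z\ge-\gamma/T\qquad\text{a.e.\ on }\{Z>\gamma,\ |x|\le R\}.
\]
Also $Z\le0$ at $s=0$. Start an optimal trajectory from a point with $|x|\le10T$, and apply It\^o's formula until $Z\le\gamma$ or $|x|=R$. By the choice of $R$ we get $Z\le3\gamma$ at the starting point. Thus
\[
\underline U-3\gamma\le U\le\overline U+3\gamma\qquad\text{for }|x|\le10T .
\]
If $x\le\xi^\nu-\nu$, then $A\ge4B$. Hence $U\ge(1-2^{-1/2})A-3\gamma>0$, and $q^*=0$. If $x\ge\xi^\nu+\nu$, then $B\ge4A$, and in the same way $-2B\le U\le-\gamma$. So $1\le u_x\le2-\theta\gamma$, and \eqref{bang} gives $|q^*-\kappa|\le5\omega/(\theta\gamma)$. This is at most $\nu$ for small $\omega$.
\end{proof}

\subsubsection*{The equilibria}
From now on $\theta,\omega,r_0,L$ are chosen as in Lemma \ref{lem:policy}. For $b\in[0,3T]$, let $m_0^b$ be a sum of three smooth bumps. The first has mass $\mu_1$ and lies within $\nu$ of $x=T$. The second has mass $\mu_2$, has a fixed shape, and lies within $\nu$ of $x=b$. The third has mass $\mu_3$. We put it so far to the right that, with probability at least $1-\nu$, its firms never leave the region where $u_T'=0$. By Lemma \ref{lem:dynamic} and \eqref{bang}, these firms have $u_x\to0$ in probability as $\nu\to0$, and their mean output at capacity $\kappa$ is $q_0(\kappa)+o(1)$. This is uniform in $s$, $r$ and $Q\in\mathcal Q$.

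Write $\Phi_b$ for the map $\Phi$ with initial density $m_0^b$. For small $\nu$,
\begin{equation}\label{invariant}
\Phi_b(\mathcal Q)\subset\mathcal Q .
\end{equation}
Indeed, at a trial quantity $Z\ge0$ with capacity $z_1-\eps Z=2\pm\delta$, the function \eqref{clearing} equals $F(2\pm\delta)-f+o(1)$, where $0\le f\le3(\mu_1+\mu_2)\le4\mu$. By \eqref{F} we have $F(2-\delta)\ge5\mu$ and $F(2+\delta)\le-4\mu$. So the clearing capacity lies between $2-\delta$ and $2+\delta$.

We now compute the limit of the equilibria, letting the starting point of the second group depend on $Q$. For $\zeta\in[-\frac12,\frac12]$ put
\[
b(Q,\zeta):=K(T)-\tfrac12+\zeta .
\]

\begin{proposition}\label{prop:limit}
There is a continuous function $\Theta$ on $[-\frac12,\frac12]$, constant on $[0,\frac12]$ and with $\Theta(-\frac12)\ge\Theta(0)+1$, that has the following property. Fix $\zeta$, and let $\nu\to0$ along a sequence. For each $\nu$, let $Q_\nu\in\mathcal Q$ be an equilibrium for some $r\in[0,r_0]$ and for the initial density $m_0^b$ with $b=b(Q_\nu,\zeta)$. Then $K_\nu(T)\to\Theta(\zeta)$.
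\end{proposition}

\begin{proof}
It suffices to identify the limit along any subsequence on which $K_\nu$ converges uniformly, say to $K$. Let $\xi$, $\alpha_j$, $\beta_j$ and $I$ be the objects of Lemma \ref{lem:curve} for this $K$. Then $\xi^\nu\to\xi$ uniformly.

\emph{Step 1: trajectories.} Drive the firms by the same Brownian motion for all $\nu$. Almost surely, the trajectories of the first two groups are relatively compact, and for small $\nu$ they stay in $|x|\le10T$. By Lemma \ref{lem:policy}, any limit $x(s)$, viewed as a function of the time to go, is Lipschitz and satisfies a.e.
\begin{equation}\label{ode}
x'=K'\ \text{ on }\{x>\xi\},\qquad x'=0\ \text{ on }\{x<\xi\},\qquad0\le x'\le K' .
\end{equation}
On $\{x=\xi\}$ the last inequality follows from Lemma \ref{lem:curve}(iv). If $x$ and $\tilde x$ both satisfy \eqref{ode}, then $x'\ge\tilde x'$ a.e.\ on $\{x>\tilde x\}$, so $(x-\tilde x)^+$ is nondecreasing. Hence $x(T)$ determines the solution, and the two groups converge to deterministic paths $x_1$ and $x_2$.

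The first group starts at $x_1(T)=2\cdot4^n$, while $\xi(T)\le(\frac32+\delta)4^n$. Producing at capacity until $s=\beta_{n-1}$ would take it to $O(\delta)4^n$, which is below $\xi(\beta_{n-1})=(\frac12+O(\delta))4^n$. So it meets the curve at some time in $(\beta_{n-1},T)$. For smaller $s$, Lemma \ref{lem:curve} shows that the solution of \eqref{ode} equals $\xi$ outside $I$ and is constant on each $[\alpha_j,\beta_j]$. In particular $x_1(0)=-\frac12$.

The second group follows $x_2=K-\frac12+\zeta$ while it is above the curve. The function $K-\xi$ is strictly increasing and equals $(K+1)/2$ on $[0,1]$. If $\zeta\ge0$, the group stays above the curve for all $s>0$. If $\zeta<0$, it meets the curve when $K(s)=-2\zeta$, which happens at some $s<1$, and then follows it to $-\frac12$. In both cases, with $\zeta^-=\max\{-\zeta,0\}$,
\[
x_2(s)-x_2(0)=K(s)-\zeta^-\qquad\text{for }s\ge1 .
\]

\emph{Step 2: output outside $I$.} Let $f_\nu(s)$ be the total output of the first two groups. Step 1 gives only its weak limit. That is not enough, because $F$ is nonlinear. We claim that
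\begin{equation}\label{lower}
\liminf_{\nu\to0}f_\nu(s_0)>f_0\qquad\text{for every }s_0\in(0,T)\setminus I .
\end{equation}
By Lemma \ref{lem:curve}(iii), near $(s_0,\xi(s_0))$ the function $a$ equals a single $a_j$. So it is $C^1$ there, and $-a_x=w-3$ on the curve. The function $\nu\log A+x^2/(4(s+\nu))$ is convex in $x$, being a multiple of the logarithm of a Laplace transform. It follows that $\Lambda\to-a_x$ uniformly near $(s_0,\xi(s_0))$. It also follows that
\[
\nu A_s/A=\Lambda^2+\nu\,\partial_{xx}(\nu\log A)\ge\Lambda^2-\frac\nu{2s}.
\]
Differentiating the identity $A=B$ along $\xi^\nu$, we obtain $h>0$ such that, for small $\nu$,
\[
(\xi^\nu)'\ge\frac{\Lambda^2-9+3\kappa_\nu-\nu/(2s)}{3+\Lambda}\ge\frac17\qquad\text{on }[s_0,s_0+h]\subset(0,T)\setminus I .
\]
Let $X$ be the position of a firm in the first group, and put
\[
Y_t=\nu^{-1}\big(X_{T-s_0-h+\nu t}-\xi^\nu(s_0+h-\nu t)\big),\qquad0\le t\le h/\nu .
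\]
This process has diffusion coefficient $\sqrt2$ and drift $(\xi^\nu)'-q^*$. By Lemma \ref{lem:policy}, the drift is at least $\mathfrak b(Y_t)$ as long as $|X|\le10T$. Hence, with probability tending to $1$, we have $Y\ge\hat Y$, where $\hat Y$ solves \eqref{Yhat} with the same noise and starts from $\min\{Y_0,-2\}$. Since $x_1\ge\xi$ outside $I$, Step 1 shows that $\nu\hat Y_0\to0$ in probability. So $\hat Y$ reaches $-2$ in time $o(1/\nu)$. By the strong Markov property and ergodicity, the law of $\hat Y_{h/\nu}$ tends to the invariant law. Therefore $\liminf\mathbb P(Y_{h/\nu}>1)\ge2c_*$. On this event the firm produces at least $\frac32-\nu$. Thus $\liminf f_\nu(s_0)\ge3c_*\mu>f_0$, which proves \eqref{lower}.

\emph{Step 3: a balance law.} The equilibrium condition reads $F(\kappa_\nu)=f_\nu+o(1)$. In the interior of $I$, the first group is strictly below the curve and the second is strictly above it. There $f_\nu=\mu_2\kappa_\nu+o(1)$, and so $\kappa_\nu\to\kappa_1$. Combining this with \eqref{lower} and \eqref{Finv}, we get
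\[
\kappa_\nu+cf_\nu\to2+cf_0-\Delta\mathbf 1_I\qquad\text{boundedly and a.e.}
\]
We integrate and use Step 1. For $s\ge1$ this gives
\begin{equation}\label{balance}
(1+c\mu_2)K(s)=(2+cf_0)s-c\mu_1x_1(s)+J_0-\Delta\,|I\cap[0,s]|,
\end{equation}
where $J_0:=c\mu_2\zeta^--\frac12c\mu_1$.

\emph{Step 4: amplification.} Let $D$ be the function of Lemma \ref{lem:cell} for $(c_1,c_2,c_3)=(cf_0,c\mu_1,c\mu_2)$ and our $\Delta$. Define
\[
J_{j+1}=J_j-\Delta\,4^jD(4^{-j}J_j),\qquad0\le j<n .
\]
Since $\Delta\le4\mu$ and $D\le2$, induction gives $|J_j|\le3\mu4^j$, so the recursion is well defined. Suppose that $J_j=J_0-\Delta\sum_{i<j}(\beta_i-\alpha_i)$, which is true for $j=0$. Evaluate \eqref{balance} at $\alpha_j$ and $\beta_j$, and use Lemma \ref{lem:curve}(ii). We find that $4^{-j}(\alpha_j,\beta_j,\xi(\beta_j))\in\mathcal N$ solves \eqref{cell} with $J=4^{-j}J_j$. Hence $\beta_j-\alpha_j=4^jD(4^{-j}J_j)$, and the supposition holds for $j+1$. Taking $s=T$ in \eqref{balance} now gives
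\[
K(T)=\Theta(\zeta):=\frac{(2+cf_0-c\mu_1)T+J_n}{1+c\mu_2}.
\]
This is a continuous function of $\zeta^-$ alone. By Lemma \ref{lem:cell},
\[
\frac{\partial J_n}{\partial J_0}=\prod_{j<n}\big(1-\Delta D'(4^{-j}J_j)\big)\ge(1+\Delta/15)^n .
\]
With \eqref{gain}, this yields $\Theta(-\frac12)\ge\Theta(0)+1$.
\end{proof}

\begin{theorem}\label{thm:concave}
Let $\eps>0$ and $\sigma>0$. There are a smooth demand $P$ of the form \eqref{softcap}, with $P'<0$ and $P''<0$, a horizon $T$, a number $r_0>0$, and admissible data with $u_T$ concave, such that the game has at least two equilibria for every $r\in[0,r_0]$.
\end{theorem}

\begin{proof}
By \eqref{scaling} it suffices to treat one small value of $\nu$. Let
\[
b_0:=\Theta(0)-\tfrac14,\qquad g(Q,\zeta):=b(Q,\zeta)-b_0 .
\]
Along any sequence as in Proposition \ref{prop:limit}, the quantity $g$ tends to $\Theta(\zeta)-\Theta(0)+\zeta-\frac14$. This limit equals $-\frac14$ at $\zeta=0$ and is at least $\frac14$ at $\zeta=\pm\frac12$. Hence we can fix $\nu$ so small that \eqref{invariant} holds and that, for all $r\in[0,r_0]$ and all $Q\in\mathcal Q$ with $Q=\Phi_{b(Q,\zeta)}[Q]$,
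\begin{equation}\label{signs}
g(Q,\zeta)<0\quad\text{if }\zeta=0,\qquad\qquad g(Q,\zeta)>0\quad\text{if }\zeta=\pm\tfrac12 .
\end{equation}
Let $S_+=[0,\frac12]$ and $S_-=[-\frac12,0]$, and let $\Pi_\pm$ be the projection of $\mathbb R$ onto $S_\pm$. By Lemma \ref{lem:dynamic}(iii) and Schauder's theorem, the map
\[
(Q,\zeta)\longmapsto\Big(\Phi_{b(Q,\zeta)}[Q],\ \Pi_\pm\big(\zeta\mp g(Q,\zeta)\big)\Big)
\]
has a fixed point $(Q_\pm,\zeta_\pm)\in\mathcal Q\times S_\pm$. By \eqref{signs}, $\zeta_\pm$ is not an endpoint of $S_\pm$. Therefore $g(Q_\pm,\zeta_\pm)=0$, and both $Q_+$ and $Q_-$ are equilibria for the same initial density $m_0^{b_0}$. They are distinct, because $K_-(T)-K_+(T)=\zeta_+-\zeta_->0$.
\end{proof}

\section{Examples and Consequences}\label{sec:examples}

We begin with the demand for which Graber and Matter proved monotonicity of the error map in the convex first-order game.

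\begin{example}
Let $P(0)>0$ and $P'(z)=-z^{-\rho}$, with $0<\rho<1$. For every $\eps>0$, $\sigma>0$ and $N$, there are $r,T>0$ and admissible data, with $u_T$ not concave, for which the game has more than $N$ equilibria. The same is true of $P(z)=1-z-\gamma z^2$ for every $\gamma>0$.
\end{example}

The relative prudence equals $\rho$ in the first case and is negative in the second. So Assumption \ref{ass:P} holds for every $\eps$. Neither demand is affine on any interval, and Theorem \ref{thm:rigid} and \eqref{scaling} apply. Thus, for these demands, a threshold on $\eps$ that guarantees uniqueness for all admissible data cannot depend on $P$ alone. The second demand also shows that the unconditional uniqueness of the linear model is lost under an arbitrarily small quadratic perturbation.

The next example isolates the role of the noise.

\begin{example}
Take the data constructed in Theorem \ref{thm:concave}, with $r=0$. The game has at least two equilibria, but it has at most one when $\sigma$ is replaced by $0$.
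\end{example}

For the second statement we follow \cite{GMa24}. The initial reserves exceed $\eta T$, so without noise no firm is exhausted. An optimal control then satisfies $v_t=q(u_T'(X_T),\eps Q(t))$. Hence in equilibrium $Q(t)$ is the clearing quantity of a measure that does not depend on $t$, and so it is constant. Against a constant $Q$, a firm with reserves $x$ uses the constant rate $v$ that solves $v=q(u_T'(x-Tv),\eps Q)$. The right side is nonincreasing in $v$ because $u_T$ is concave. It is nonincreasing in $Q$ by \eqref{qp}, because $P$ is concave. So $v$ is nonincreasing in $Q$, and the error map is strictly increasing on constants. With noise, the error map is not even injective.

\begin{remark}
Theorem \ref{thm:concave} uses a demand of large curvature, and a terminal payoff whose slope exceeds $P(0)$ at small reserves. It does not rule out uniqueness without smallness for particular nonlinear demands when $u_T$ is concave. It shows that any such theorem must use more than the concavity of $P$ and $u_T$.
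\end{remark}

\end{document}
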